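\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ug}{\underline{g}}
\newcommand{\us}{\underline{s}}
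\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The exact threshold for detecting an isotropic signal \\ from singular values in smooth correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank signal added to a large noise matrix creates an outlying singular value once its strength exceeds a threshold determined by the $D$-transform of the noise. The converse question is whether the remaining singular values can reveal a weaker signal. It has been answered for white Gaussian noise and related invariant ensembles. Those arguments use an explicit likelihood ratio, which is unavailable for general heteroscedastic, correlated, or non-Gaussian noise.

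We answer the question for isotropic signals of fixed rank, when the aspect ratio has a finite positive limit other than one. The noise may be any matrix of bounded norm that is a well-conditioned affine image of independent variables with finite moments and uniformly smooth log-densities. No regularity of its limiting spectrum is assumed. Let $D_*$ be the maximum of the $D$-transform over the zeros of the limiting density. We prove that a signal of strength $\theta$ can be detected consistently from the singular values if and only if $\theta^2 D_* \ge 1$. Below this threshold, adding the signal is asymptotically equivalent, in total variation, to applying a deterministic displacement to the singular values of the noise. We give a formula for the limiting displacement.
\end{abstract}

\section{Introduction}

Many procedures in statistics and signal processing decide how many components a data matrix contains by inspecting its singular values. The standard model for studying them is $\Y = \X + \N$, where $\X$ is a signal of low rank, $\N$ is noise, and the dimensions $k$ and $l$ grow with $k/l \to \gamma$.

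The simplest case shows what a complete theory should look like. Suppose that $\X = \theta \bu \bv^T$ with uniformly random unit vectors, and that $\N$ has iid Gaussian entries of variance $1/l$. The top eigenvalue of $\Y\Y^T$ converges to
\begin{align*}
\begin{cases}
(1+\theta^2)(1+\gamma/\theta^2), & \text{if } \theta^2 > \sqrt{\gamma}, \\
(1+\sqrt{\gamma})^2, & \text{if } \theta^2 \le \sqrt{\gamma};
\end{cases}
\end{align*}
see \cite{bbp}, \cite{bgn}. When $\theta^2 < \sqrt{\gamma}$, the laws of the singular values with and without the signal are \emph{mutually contiguous}: a sequence of events has vanishing probability under one if and only if it does under the other \cite{omh}, \cite{jo}. In particular, no test is consistent, meaning that no test has both of its error probabilities tend to zero.

The first half of this picture holds very generally. Suppose that $\|\N\|^2$ converges to the right endpoint $\lambda^*$ of the limiting spectrum of $\N\N^T$. Then an eigenvalue separates from $\lambda^*$ exactly when $\theta^2 D(\lambda^*) > 1$, where $D$ is the $D$-transform of the noise \cite{bgn}. Leeb \cite{leeb} calls $\lambda^*$ the \emph{spectral signal detection threshold (SSDT)}, and gives fast algorithms for $\lambda^*$ and $D$ when the noise has a separable variance profile. He also points out that the converse is more delicate, since a signal that creates no outlier still changes the joint law of the eigenvalues. This paper determines exactly when that change permits detection.

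\subsection{This paper's contributions}

We consider noise of the form $\N = \M + l^{-1/2}\cL(\xi)$. Here $\M$ is deterministic, $\xi$ has independent entries with smooth densities, and $\cL$ is any well-conditioned linear map on $k$-by-$l$ matrices. We require $\|\N\|$ to be bounded and $\gamma \ne 1$, and the signal to be isotropic and of fixed rank. Section \ref{sec-setting} has the precise assumptions. They allow every variance profile that is bounded above and below, well-conditioned separable covariances, and covariances with no structure at all. The limiting spectrum may have any number of bands, irregular edges, and interior zeros, and the noise may have outliers of its own.

Our first result, Theorem \ref{thm-threshold}, is a dichotomy. Let $D_*$ be the largest value of $D$ at a zero of the limiting density, and let $\theta_1$ be the largest signal strength. If $\theta_1^2 D_* < 1$, the laws of the singular values with and without the signal are mutually contiguous. If $\theta_1^2 D_* \ge 1$, a linear spectral statistic detects the signal consistently. This test does not rely on an outlier. It works at the critical point itself, and also when the relevant zero lies inside the spectrum.

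For separable noise whose limiting density is positive between its extreme edges, we show that $D_* = D(\lambda^*)$. In that case, the threshold computed in \cite{leeb} is exact for all tests based on singular values.

Our second result, Theorem \ref{thm-shift}, describes the effect of a subcritical signal. Up to a vanishing error in total variation, adding it has the same effect as moving each singular value $x$ of the noise to $x + \varphi_l(x)/k$. The functions $\varphi_l$ are deterministic and approximate an explicit function $h$.

The main tool is Lemma \ref{lem-divided}. It shows that after a small amount of Gaussian smoothing, the gradient of any bounded function of the singular values has controlled divided differences of every order. As a result, the proofs need no joint density, local law, or eigenvalue rigidity.

\subsection{Relation to prior work}

Contiguity below the transition, with the limiting likelihood ratio, is proven in \cite{omh} for the spiked covariance model and in \cite{jo} for the classical Gaussian ensembles. The paper \cite{mrz} gives a second moment proof for Gaussian Wigner noise. These arguments use rotational invariance of the noise.

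The closest works beyond that setting are \cite{dobriban} and \cite{jcl}. They find the best test among linear spectral statistics, for general population covariances and for white non-Gaussian noise, respectively. Such results do not bound other functions of the spectrum. We are not aware of a published converse that covers either a general covariance or a general smooth entry distribution.

Tests that use the entries of $\Y$ can do better than spectral tests when the noise is non-Gaussian \cite{pwbm}, \cite{jcl}, \cite{joint}. Reweighting by a known variance profile also changes the threshold \cite{zm}. Our results concern the singular values of $\Y$ itself; see Remark \ref{rmk-rotation}, however. That informative components may appear in interior gaps of the spectrum was observed in \cite{nadakuditi}.

We use several known ideas. The reverse heat flow comes from \cite{eprsy}. The replacement of entries by others with matching moments follows \cite{chatterjee}, \cite{tv} and \cite{ky}. The subordination relation is that of \cite{ds}, and Proposition \ref{prop-regular} adapts an estimate of Biane \cite{biane}. The first-order divided differences in Lemma \ref{lem-divided} are analogous to the dissipation term in the local relaxation flow \cite{esyy}. Approximate transport of eigenvalues was developed for invariant matrix models; see \cite{fg}.

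\subsection{Outline}

Section \ref{sec-prelim} states the problems and the theorems, and collects standard tools. Section \ref{sec-math} shows how to replace the signal by a displacement. Section \ref{sec-proofs} proves the theorems, and Section \ref{sec-examples} applies them to white and separable noise.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Setting and problem formulation}
\label{sec-setting}

We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. All limits are taken as $l \to \infty$, with $\gamma_l = k/l \to \gamma \in (0,1)$. The case $\gamma > 1$ follows by transposition. The noise is the real $k$-by-$l$ matrix
\begin{align}
\N = \M + l^{-1/2} \cL(\xi).
\end{align}
We make the following assumptions, with constants that do not depend on $l$.
\begin{itemize}
\item[(A1)] $\M$ is a deterministic matrix, and $\cL$ is a deterministic linear map of $(\R^{k \times l}, \|\cdot\|_F)$ with $\|\cL\|, \|\cL^{-1}\| \le C_0$.

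\item[(A2)] The entries $\xi_e$ of $\xi$ are independent, with mean zero, variance one, and positive smooth densities $p_e$. For each $j \ge 2$, $\E|\xi_e|^j + \sup |(\log p_e)^{(j)}| \le C_j$.

\item[(A3)] $\|\N\| \le C_0$ with probability tending to one. The empirical spectral distribution of $\N\N^T$ converges weakly in probability to a deterministic measure $\mu$.
\end{itemize}

The signal is $\X = \sum_{m=1}^r \theta_m \bu_m \bv_m^T$, with $r$ and $\theta_1 \ge \dots \ge \theta_r > 0$ fixed. Let $\U$ be the block diagonal matrix with blocks $[\bu_1 \cdots \bu_r]$ and $[\bv_1 \cdots \bv_r]$. We assume that the signal is \emph{isotropic}:
\begin{itemize}
\item[(A4)] $\U$ is independent of $\N$. For every deterministic complex matrix $\mathbf{E}$ of order $k+l$, with probability at least $1 - C_0/l$,
\begin{align*}
\left\| \U^T \mathbf{E} \U - \diag\left( \frac{\tr \mathbf{E}_{11}}{k} \I_r, \frac{\tr \mathbf{E}_{22}}{l} \I_r \right) \right\| \le l^{-19/20} \|\mathbf{E}\|_F.
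\end{align*}
\end{itemize}

\begin{rmk}
Assumption (A2) holds for Gaussian and logistic variables, and for finite Gaussian mixtures. Some such condition is needed: if $\N$ has entries $\pm l^{-1/2}$, then $\|\N\|_F$ is deterministic and reveals every signal. Assumption (A4) holds for vectors with iid entries that have mean zero, variance one and finite moments, scaled by $k^{-1/2}$ and $l^{-1/2}$. This follows from the moment bound for quadratic forms \cite[Lemma B.26]{bs}. By normalizing Gaussian vectors, it also holds for uniformly random unit vectors and orthonormal frames.
\end{rmk}

Let $P_0$ and $P_1$ denote the joint laws of the ordered singular values of $\N$ and $\X + \N$. We solve two problems.

\vspace{\baselineskip}
\noindent
\textbf{Problem 1.} Determine when $P_0$ and $P_1$ can be distinguished consistently.

\vspace{\baselineskip}
\noindent
\textbf{Problem 2.} When they cannot, describe $P_1$ in terms of $P_0$.

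\subsection{The $D$-transform and the main results}

Following \cite{bgn} and \cite{leeb}, we define
\begin{align}
s(\lambda) = \int \frac{d\mu(u)}{u - \lambda}, \qquad
\us(\lambda) = \gamma s(\lambda) - \frac{1-\gamma}{\lambda}, \qquad
D(\lambda) = \lambda s(\lambda) \us(\lambda).
\end{align}
Lemma \ref{lem-small} and Corollary \ref{cor-holder} will show that $\mu$ has compact support in $(0,\infty)$, and that $s$ extends continuously from the upper half-plane to $(0,\infty)$. We always use these boundary values. The limiting density of the singular values is $\rho(x) = 2x \im s(x^2)/\pi$. We set
\begin{align}
D_* = \max \{ D(x^2) : x > 0, \ \rho(x) = 0 \}.
\end{align}
$D$ is real on this set. The maximum is attained and is positive, because $D$ is negative near $0$, positive beyond the support, and tends to $0$ at infinity.

\begin{thm}
\label{thm-threshold}
Assume (A1)--(A4), with $0 < \gamma < 1$.
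\begin{itemize}
\item[(a)] If $\theta_1^2 D_* < 1$, then $P_0$ and $P_1$ are mutually contiguous.
\item[(b)] If $\theta_1^2 D_* \ge 1$, there are deterministic functions $\phi_l$ such that a test based on $\sum_i \phi_l(x_i)$, where the $x_i$ are the observed singular values, has both error probabilities tending to zero.
\end{itemize}
\end{thm}

For the second theorem, define on the set where $\rho > 0$ the function
\begin{align}
\label{eq-h}
h(x) = \frac{1}{\pi \rho(x)} \sum_{m=1}^r \arg\big(1 - \theta_m^2 D(x^2)\big),
\end{align}
with the argument in $(-\pi,\pi)$. Writing $\phi[x,x'] = (\phi(x) - \phi(x'))/(x-x')$, we use the norm
\begin{align}
\|\phi\|_\rho^2 = \int \phi(x)^2 \rho(x)\,dx + \iint \phi[x,x']^2 \rho(x)\rho(x') \,dx\,dx'.
\end{align}
For $\varphi \in C_c^\infty(0,\infty)$, let $P_\varphi$ be the law of $(x_i + \varphi(x_i)/k)_{i \le k}$ when $(x_i)_{i \le k}$ has law $P_0$.

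\begin{thm}
\label{thm-shift}
Assume (A1)--(A4), with $0 < \gamma < 1$, and suppose that $\theta_1^2 D_* < 1$. Then $\|h\|_\rho < \infty$, and $h$ is a limit in this norm of functions in $C_c^\infty(0,\infty)$. There is a constant $C$ such that, for every $\varphi \in C_c^\infty(0,\infty)$,
\begin{align}
\limsup_{l \to \infty} \TV(P_1, P_\varphi) \le C \|h - \varphi\|_\rho.
\end{align}
In particular, $\TV(P_1, P_{\varphi_l}) \to 0$ for a deterministic sequence with $\|\varphi_l - h\|_\rho \to 0$.
\end{thm}

\begin{rmk}
The matrix $\M$ may contain finitely many other components, of any fixed strengths, without changing $\mu$. Theorem \ref{thm-threshold} therefore also decides when one more component can be detected in the presence of those.
\end{rmk}

\begin{rmk}
\label{rmk-rotation}
If $\Y$ is multiplied on both sides by unobserved, uniformly random orthogonal matrices, its singular values are a sufficient statistic. Theorem \ref{thm-threshold} then applies to all tests. For Gaussian noise with separable covariance, this models the situation where only the spectra of the two covariance factors are known.
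\end{rmk}

\subsection{Resolvents and matrix functions}

Throughout, $z = x + iy$ with $y > 0$, and $l$ is large. The constants $c, C > 0$ do not depend on $l$. The matrix $\W$ has iid $N(0,1/l)$ entries, and is independent of any matrix to which it is added. For $\Y = \sum_{i \le k} x_i \hat\bu_i \hat\bv_i^T$, put
\begin{align*}
\bH_\Y = \begin{pmatrix} 0 & \Y \\ \Y^T & 0 \end{pmatrix}, \qquad
\bR_\Y(z) = (\bH_\Y - z)^{-1}, \qquad
g_\Y(z) = \frac{1}{k}\sum_{i=1}^k \frac{z}{x_i^2 - z^2}.
\end{align*}
For a function $a(z)$, let $\underline{a}(z) = \gamma_l a(z) - (1-\gamma_l)/z$. The diagonal blocks of $\bR_\Y$ have traces $k g_\Y$ and $l \ug_\Y$. The limits of $g_\N$ and $\ug_\N$ are $g(z) = z s(z^2)$ and $\ug(z) = z \us(z^2)$, so that $D(z^2) = g(z)\ug(z)$. All of these functions $g$ are Stieltjes transforms of probability measures, and hence satisfy $|g'| \le \im g / y$.

If $\phi$ is supported in a compact subset of $(0,\infty)$ and is $1/3$-H\"older with constant $K$, its Poisson integral at height $y$ differs from it by at most $CKy^{1/3}$. Hence
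\begin{align}
\label{eq-poisson}
\begin{split}
\phi(\bH_\Y) &= \frac{1}{\pi}\int \phi(x) \im \bR_\Y(x+iy)\,dx + O(Ky^{1/3}), \\
\frac{1}{k}\sum_i \phi(x_i) &= \frac{2}{\pi}\int \phi(x) \im g_\Y(x+iy)\,dx + O(Ky^{1/3}),
\end{split}
\end{align}
where the first error is in operator norm.

We have $\bH_\X = \U \Theta \U^T$, where $\Theta$ has zero diagonal blocks and both off-diagonal blocks equal to $\diag(\theta_m)$. With $\Q = \U^T \bR_\Y \U$, the resolvent identity gives
\begin{align}
\label{eq-woodbury}
\bR_{\Y + \tau\X}\U = \bR_\Y \U (\I + \tau\Theta\Q)^{-1}, \qquad
\tr (\bR_{\Y+\tau\X}\bH_\X) = \partial_\tau \log\det(\I + \tau\Theta\Q).
\end{align}
If $\Q = \diag(a\I_r, b\I_r)$, the determinant is $\prod_m (1 - \tau^2\theta_m^2 ab)$.

For $\phi \in C_c^\infty(0,\infty)$, define $\phi(\Y) = \sum_i \phi(x_i)\hat\bu_i\hat\bv_i^T$. This is the upper right block of the odd extension of $\phi$ applied to $\bH_\Y$. Let $\nabla\phi(\Y)$ be its derivative with respect to $\Y$. The Daleckii--Krein formula \cite[Chapter V]{bhatia} gives
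\begin{align}
\label{eq-dk}
\|\nabla\phi(\Y)\| \le \sup|\phi'|, \qquad \|\nabla\phi(\Y)\|_F^2 \le \sum \phi[\lambda,\lambda']^2,
\end{align}
where the sum is over pairs of eigenvalues of $\bH_\Y$. We define the \emph{energy}
\begin{align}
\cE_\phi(\Y) = k^{-1}\|\phi(\Y)\|_F^2 + k^{-2}\|\nabla\phi(\Y)\|_F^2.
\end{align}
Writing $\phi$ as a Fourier integral and using Duhamel's formula shows that $\phi(\Y)$ and $\nabla\phi(\Y)$ are Lipschitz in operator norm. Therefore
\begin{align}
\label{eq-lipschitz}
k^{-1}\|\phi(\Y) - \phi(\Y')\|_F^2 + k^{-2}\|\nabla\phi(\Y) - \nabla\phi(\Y')\|_F^2 \le C_\phi \|\Y - \Y'\|^2.
\end{align}

\subsection{Probabilistic tools}

\begin{lem}
\label{lem-bessel}
Let $F$ be measurable with at most polynomial growth, and let $f(\Y) = \E F(\Y + \sqrt{t}\,\W)$. Then for $j \ge 1$,
\begin{align*}
\|\nabla^j f(\Y)\|_F^2 \le j!\,(l/t)^j \Var F(\Y + \sqrt{t}\,\W).
\end{align*}
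\end{lem}
\begin{proof}
For a multi-index $\alpha$, we have $\partial^\alpha f = (l/t)^{|\alpha|/2}\E[F \cdot \mathrm{He}_\alpha(\sqrt{l}\,\W)]$. The Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal, and $\partial^\alpha f$ appears $j!/\alpha!$ times in $\nabla^j f$. Apply Bessel's inequality.
\end{proof}

We call $\Y$ a \emph{linear model} if it is a deterministic matrix plus $l^{-1/2}\mathcal{K}(\zeta)$. Here $\mathcal{K}$ is linear with $\|\mathcal{K}\| \le C$, and $\zeta$ has $O(l^2)$ independent centered coordinates with uniformly bounded moments of each order. Let $L$ be $\tr \bR_\Y(z)$ or $\tr\log(\bH_\Y - z)$, regarded as a function of $\zeta$. Differentiating the resolvent gives, for $y \le 2$,
\begin{align}
\label{eq-derivs}
|\nabla L| \le Cy^{-2}, \qquad \|\nabla^j L\| \le C l^{-j/2} y^{-j-1} \quad (2 \le j \le 5).
\end{align}
Here $\|\nabla^j L\|$ is the norm of a multilinear form. For larger $y$, these quantities are bounded as at $y=2$.

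\begin{lem}
\label{lem-variance}
For such a vector $\zeta$ and every $C^3$ function $L$,
\begin{align}
\label{eq-es}
\Var L \le C\, \E\big(|\nabla L|^2 + \|\nabla^2 L\|_F^2\big) + C\sum_e \sup|\partial_e^3 L|^2.
\end{align}
In a linear model, $\Var g_\Y(z) \le Cl^{-2}y^{-8}$ for $y \le 2$. Replacing $\zeta$ by another such vector with the same variances changes $\E g_\Y(z)$ by at most $Cl^{-1/2}y^{-4}$.
\end{lem}
\begin{proof}
Fix all coordinates but $\zeta_e$, and let $K_e = \sup|\partial_e^3L|$. Then $L = a_0 + a_1\zeta_e + a_2\zeta_e^2 + O(K_e|\zeta_e|^3)$, so its conditional variance is at most $C(|a_1|^2 + |a_2|^2 + K_e^2)$. Up to $O(K_e)$, the numbers $a_1$ and $2a_2$ are the conditional means of $\partial_e L$ and $\partial_e^2L$. The Efron--Stein inequality now gives \eqref{eq-es}, and the variance bound follows from \eqref{eq-derivs}. For the last claim, replace one coordinate at a time and expand to third order. Each of the $O(l^2)$ steps costs $Cl^{-5/2}y^{-4}$.
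\end{proof}

\begin{lem}
\label{lem-subord}
Let $\Y = \Y' + \sqrt{\beta}\,\W$, with $\beta \le 1$, and let $\im a \ge 0$. Put
\begin{align*}
\Omega = \diag\big((z + \beta\underline{a})\I_k, (z + \beta\gamma_l a)\I_l\big), \qquad \bS = (\bH_{\Y'} - \Omega)^{-1}.
\end{align*}
Then $\|\E_\W \bR_\Y - \bS\| \le Cy^{-2}\big(\E_\W|g_\Y - a| + (ly)^{-1}\big)$.
\end{lem}
\begin{proof}
Gaussian integration by parts gives $(\bH_{\Y'} - z)\E_\W\bR_\Y = \I + \beta\,\E_\W[\Sigma\bR_\Y]$. Here $\Sigma$ has diagonal blocks $\ug_\Y\I_k$ and $\gamma_l g_\Y\I_l$, and its off-diagonal blocks are those of $\bR_\Y/l$. Subtract $(\Omega - z)\E_\W\bR_\Y$, multiply by $\bS$, and use $\|\bS\|, \|\bR_\Y\| \le 1/y$.
\end{proof}

The next lemma bounds the relative entropy of a small change of variables.

\begin{lem}
\label{lem-kl}
Let $\Y = \M' + l^{-1/2}\cL(\zeta)$, where $\M'$ is deterministic. Suppose that the $\zeta_e$ are independent and integrable, with positive densities whose logarithms have uniformly bounded second derivatives. If $\V$ is a bounded $C^1$ map of $\R^{k\times l}$ with $\|\nabla\V\| \le 1/(2C_0^2)$, then
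\begin{align*}
\KL\big(\Y + \V(\Y) \,\big\|\, \Y\big) \le C\,\E\big(l\|\V(\Y)\|_F^2 + \|\nabla\V(\Y)\|_F^2\big).
\end{align*}
\end{lem}
\begin{proof}
In the variable $\zeta$, the map is $\zeta \mapsto \zeta + v(\zeta)$, where $v = \sqrt{l}\,\cL^{-1}\V$ and $\|\nabla v\| \le 1/2$. It is therefore a diffeomorphism. If $p$ is the density of $\zeta$, the relative entropy equals
\begin{align*}
\E\big[\log p(\zeta) - \log p(\zeta + v) - \log\det(\I + \nabla v)\big]
\le -\E\big[\nabla\log p \cdot v + \tr\nabla v\big] + C\,\E\big(|v|^2 + \|\nabla v\|_F^2\big).
\end{align*}
The first term on the right vanishes by integration by parts.
\end{proof}

\begin{lem}
\label{lem-small}
There is a compact interval $J_0 \subset (0,\infty)$ that, with probability tending to one, contains the singular values of $\N + \tau\X$ for all $\tau \in [0,1]$.
\end{lem}
\begin{proof}
By (A3) and (A4), $\|\N\| + \|\X\| \le C$ with probability tending to one. By \cite[Theorem 1.1]{rv}, a $d$-dimensional orthogonal projection of a vector whose coordinates are independent with densities at most $K$ has density at most $(CK)^d$. The densities $p_e$ are uniformly bounded, by (A2). For a unit vector $\bu$, all $l$ singular values of $\xi \mapsto \cL(\xi)^T\bu$ are at least $1/C_0$. Hence, given $\X$, the event $|(\N + \tau\X)^T\bu| \le 2\epsilon$ has probability at most $(C\epsilon)^l$. Take a union bound over a net of $(C/\epsilon)^{k+1}$ pairs $(\bu,\tau)$. Since $\gamma < 1$, the total tends to zero for small $\epsilon$.
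\end{proof}

\subsection{Extracting a Gaussian component}

We fix the following scales. No attempt is made to optimize them.
\begin{align}
t = l^{-1/10000}, \qquad \delta = \text{the largest power of $2$ not exceeding } t^6, \qquad \eta = \delta^7.
\end{align}

\begin{lem}
\label{lem-reverse}
There is a linear model $\N_0 = \M + \Z + l^{-1/2}\cL(\xi^0)$ such that $\TV(\N, \N_0 + \sqrt{t}\,\W) \to 0$. The matrix $\Z$ is Gaussian and independent of $\xi^0$. The entries of $\xi^0$ have variances in $[1/2,1]$ and satisfy the hypothesis of Lemma \ref{lem-kl}.
\end{lem}
\begin{proof}
Write $p = p_e$. Since $(\log p)'$ is Lipschitz and has mean zero, (A2) gives $|p^{(j)}(x)| \le C(1+|x|)^j p(x)$ for each $j$. Let $\beta = C_0^2 t$. Let $\tilde p$ be $p$ multiplied by a fixed smooth cutoff evaluated at $\beta^{1/4}x$, equal to one near the origin. Take $n = 30000$, so that $\beta^n = O(l^{-3})$, and define
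\begin{align*}
q = p + \sum_{j=1}^n \frac{(-\beta/2)^j}{j!}\tilde p^{(2j)}.
\end{align*}
The function $q/p - 1$ and its first two derivatives are $O(\beta^{1/2})$. So $q$ is a probability density with mean zero, variance $1 - \beta\int\tilde p$, bounded moments, and bounded $(\log q)''$.

The derivative in $b$ of $e^{b\partial^2/2}\sum_{j=0}^n(-b\partial^2/2)^j/j!$ is a multiple of $b^n e^{b\partial^2/2}\partial^{2n+2}$. Therefore
\begin{align*}
\|e^{\beta\partial^2/2}q - p\|_{L^1} \le 2\|p - \tilde p\|_{L^1} + C\beta^{n+1}\|\tilde p^{(2n+2)}\|_{L^1} = O(l^{-3}).
\end{align*}
Give $\xi^0_e$ the density $q$. Summing over the entries, $\N$ is within $O(1/l)$ in total variation of $\M + l^{-1/2}\cL(\xi^0) + \sqrt{\beta}\,\cL(\W)$. By (A1), the covariance of the last term dominates that of $\sqrt{t}\,\W$. So that term has the law of $\Z + \sqrt{t}\,\W$ for a Gaussian $\Z$.
\end{proof}

Since $\sqrt{t}\,\|\W\| \to 0$ in probability, $g^\circ = \E g_{\N_0}$ converges pointwise to $g$. We enlarge $J_0$ so that, with probability tending to one, it contains a fixed neighborhood of every singular value of $\N_0 + \tau\X$, for all $\tau \in [0,1]$.

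\section{Mathematical apparatus}
\label{sec-math}

\subsection{Regularity of the Stieltjes transform}

\begin{prop}
\label{prop-regular}
Let $J \subset (0,\infty)$ be a compact interval. For $x \in J$ and $l^{-1/20} \le y \le 1$,
\begin{align}
\label{eq-regular}
|g^\circ(z)| \le C, \qquad |(g^\circ)'(z)| \le C\big(\im g^\circ(z) + y^{1/3}\big)^{-2}.
\end{align}
\end{prop}
\begin{proof}
The Gaussian matrix with the same mean and covariance as $\N_0$ can be written as $\Y' + \sigma\W$, with $\sigma^2 = 1/(2C_0^2)$. Define $\Omega$ and $\bS$ as in Lemma \ref{lem-subord}, with $\beta = \sigma^2$ and $a = g^\circ(z)$. Write $u = \gamma_l g^\circ$ and $\la\,\cdot\,\ra = l^{-1}\E\tr$. Lemmas \ref{lem-variance} and \ref{lem-subord} give
\begin{align}
\label{eq-master}
2u - \frac{1-\gamma_l}{z} = \la\bS\ra + O(l^{-1/2}y^{-6}).
\end{align}
The error is analytic. On the stated domain, it and its derivative are therefore $O(y)$.

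We have $\im\bS = \bS(\im\Omega)\bS^*$ and $\im\Omega \ge (y + \sigma^2\im u)\I$. The imaginary part of \eqref{eq-master} thus yields
\begin{align}
\label{eq-ward}
\sigma^2\la\bS\bS^*\ra \le 2 + \frac{Cy}{y + \im u}.
\end{align}
In particular $\la\bS\ra$ is bounded, and so is $u$. Next, $\Omega' = \sigma^2u'\I + O(1)$. Differentiating \eqref{eq-master} gives
\begin{align*}
|u'|\,\big|2 - \sigma^2\la\bS^2\ra\big| \le C.
\end{align*}
Moreover, $\re\la\bS^2\ra = \la\bS\bS^*\ra - 2\la(\im\bS)^2\ra \le \la\bS\bS^*\ra - \la\im\bS\ra^2$.

Suppose that $\im u \ge Ky^{1/3}$, for a large constant $K$. Then $\la\im\bS\ra \ge \im u$, and \eqref{eq-ward} gives
\begin{align*}
\re\big(2 - \sigma^2\la\bS^2\ra\big) \ge \sigma^2(\im u)^2 - \frac{Cy}{\im u} \ge c(\im u)^2.
\end{align*}
Hence $|u'| \le C(\im u)^{-2}$. In the remaining case, $|u'| \le \im u/y \le Ky^{-2/3}$.
\end{proof}

\begin{cor}
\label{cor-holder}
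On the same domain, $g^\circ$ is $1/3$-H\"older with a bounded constant, and $g^\circ - g \to 0$ uniformly. With $b(x) = \im g^\circ(x+iy) + y^{1/3}$,
\begin{align}
\label{eq-twopoint}
\left|\frac{g^\circ(x+iy) - g^\circ(x'+iy)}{x - x'}\right|^2 b(x)b(x') \le C|x-x'|^{-2/3}, \qquad x, x' \in J.
\end{align}
The same bounds hold for $g$ for all $0 < y \le 1$, so $g$ extends continuously to $(0,\infty)$.
\end{cor}
\begin{proof}
For H\"older continuity, integrate $|(g^\circ)'| \le Cy^{-2/3}$ along a path from $z$ to $z'$ that first rises by $|z - z'|$. By \eqref{eq-regular}, $b^3$ is Lipschitz. Suppose that $b(x) \ge b(x')$. If $|x-x'| \le cb(x)^3$, then $b \ge b(x)/2$ between the two points, so the difference quotient is at most $C/b(x)^2$. Otherwise the same bound follows from H\"older continuity. The quotient is also at most $C|x-x'|^{-2/3}$, and multiplying the two bounds gives \eqref{eq-twopoint}. The remaining claims follow from pointwise convergence and equicontinuity.
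\end{proof}

\subsection{The displacement and its energy}

For the rest of Section \ref{sec-math}, assume that $\theta_1^2D_* < 1$. Fix smooth cutoffs $\chi, \tilde\chi$ with values in $[0,1]$, such that $\chi = 1$ near $J_0$ and $\tilde\chi = 1$ near the support of $\chi$. Let $J \subset (0,\infty)$ be a compact interval containing the support of $\tilde\chi$. For $\tau \in [0,1]$, define
\begin{align}
\Phi_\tau(x,a) = \sum_{m=1}^r \log\left(1 - \tau^2\theta_m^2\, a\left(\gamma a - \frac{1-\gamma}{x}\right)\right), \qquad
K_\tau(x,a) = \frac{\im\Phi_\tau(x,a)}{2\im a}.
\end{align}
We use the principal logarithm, on the open set of $(x,a)$ where $\theta_1^2a(\gamma a - (1-\gamma)/x) \notin [1,\infty)$. Since $\im\Phi_\tau$ is odd in $\im a$, the function $K_\tau$ extends smoothly across $\im a = 0$.

This open set contains the compact curve $\{(x,g(x)) : x \in J\}$. Where $\rho(x) = 0$, this is the assumption $\theta_1^2D_* < 1$. Where $\rho(x) > 0$, both $g(x)$ and $\ug(x)$ lie in the upper half-plane, so their product is not a positive number.

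For large $l$, we may therefore define
\begin{align}
h_\tau(x) = \chi(x)K_\tau\big(x, g^\circ(x+i\eta)\big),
\end{align}
with $\gamma_l$ in place of $\gamma$. Then $h_0 = 0$. The functions $h_\tau$ and $\dot h_\tau = \partial_\tau h_\tau$ are uniformly bounded and uniformly $1/3$-H\"older. Also, $h_1$ converges uniformly to $\chi(x)K_1(x,g(x))$, which equals $h$ where $\rho > 0$.

\begin{lem}
\label{lem-energy}
We have $\|h\|_\rho < \infty$, and $h$ is a limit in this norm of functions in $C_c^\infty(0,\infty)$. If $\varphi$ is smooth and supported in the support of $\chi$, then, with $C$ independent of $\varphi$,
\begin{align*}
\limsup \E\,\cE_{h_1 - \varphi}(\N_0) \le C\|h - \varphi\|_\rho^2, \qquad \limsup \E\,\cE_\varphi(\N) \le C\|\varphi\|_\rho^2.
\end{align*}
\end{lem}
\begin{proof}
The smooth functions $\varphi_y(x) = \chi(x)K_1(x,g(x+iy))$ converge to $h$ where $\rho > 0$, as $y \to 0$. We have $\rho(x) \le C(\im g(x+iy) + y^{1/3})$. So \eqref{eq-twopoint} gives $\varphi_y[x,x']^2\rho(x)\rho(x') \le C|x-x'|^{-2/3}$. The first two claims follow by dominated convergence.

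Let $\phi$ be supported in the support of $\chi$. In \eqref{eq-dk}, two eigenvalues within a small distance $c$ contribute only if both lie in $\{\tilde\chi = 1\}$ or both lie in its reflection. Every other pair contributes at most $C(\phi(\lambda)^2 + \phi(\lambda')^2)$. Thus
\begin{align}
\label{eq-energy}
\cE_\phi(\Y) \le \frac{C}{k}\sum_i\phi(x_i)^2 + \frac{C}{k^2}\sum_{i,j}T(x_i,x_j), \qquad T(x,x') = \tilde\chi(x)\tilde\chi(x')\phi[x,x']^2.
\end{align}
For $\phi = \varphi$, the claim follows from weak convergence. For $\phi = h_1 - \varphi$, the first sum is handled in the same way, since $h_1$ converges uniformly.

In the second sum, $T$ is bounded by $C_\varphi\eta^{-2}$ and has Lipschitz constant at most $C_\varphi\eta^{-3}$. Apply \eqref{eq-poisson} in each variable at height $y_1 = l^{-1/20}$, noting that $\eta^{-3}y_1^{1/3} \to 0$. By the variance bound in Lemma \ref{lem-variance},
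\begin{align*}
\E\,\frac{1}{k^2}\sum_{i,j}T(x_i,x_j) = \frac{4}{\pi^2}\iint T(x,x')\im g^\circ(x+iy_1)\im g^\circ(x'+iy_1)\,dx\,dx' + o(1).
\end{align*}
Now $\im g^\circ(x+iy_1) \le \im g^\circ(x+i\eta) + C\eta^{1/3}$. By \eqref{eq-twopoint} at height $\eta$, the integrand is at most $C_\varphi|x-x'|^{-2/3}$. Dominated convergence completes the proof.
\end{proof}

\subsection{Gradients of smoothed spectral functions}

Let $F$ be a measurable function of the singular values with $|F| \le 1$, and let $f(\Y) = \E F(\Y + \sqrt{t}\,\W)$. Then $f$ is smooth and invariant under rotations on both sides. Invariance under sign changes shows that its gradient at a diagonal matrix is diagonal. Hence
\begin{align}
\label{eq-gradient}
\nabla f(\Y) = \sum_{i=1}^k \psi_i\hat\bu_i\hat\bv_i^T,
\end{align}
where $\psi_i$ is the partial derivative of $f$ with respect to $x_i$. When the $x_i$ are distinct, let $\psi[i_0,\dots,i_d]$ be the divided difference of the values $\psi_{i_0},\dots,\psi_{i_d}$ at the nodes $x_{i_0},\dots,x_{i_d}$.

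\begin{lem}
\label{lem-divided}
For every $d \ge 0$,
\begin{align}
\sum_{i_0,\dots,i_d \ \mathrm{distinct}} \psi[i_0,\dots,i_d]^2 \le 2^d(d+1)!\,(l/t)^{d+1}.
\end{align}
\end{lem}
\begin{proof}
The case $d = 0$ is Lemma \ref{lem-bessel}, so let $d \ge 1$. Restrict $f$ to matrices $[\,\mathbf{T}\ \ 0\,]$ with $\mathbf{T}$ symmetric, and let $\Gamma(\mathbf{T})$ be the gradient of the restriction. Let $\mathbf{E}_{ij}$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, and put
\begin{align*}
\mathbf{T}_\epsilon = \diag(x_1,\dots,x_k) + \sum_{a=1}^d \epsilon_a\mathbf{E}_{i_{a-1}i_a}.
\end{align*}
For small $\epsilon$, the eigenvalues of $\mathbf{T}_\epsilon$ are distinct. By invariance, $\Gamma(\mathbf{T}_\epsilon) = p_\epsilon(\mathbf{T}_\epsilon)$, where the polynomial $p_\epsilon$ interpolates the partial derivatives of $f$ at these eigenvalues.

The indices $i_0,\dots,i_d$ form a path. So conjugation by a diagonal sign matrix can change the sign of any one $\epsilon_a$ and leave the others fixed. The coefficients of $p_\epsilon$ are therefore smooth and even in each $\epsilon_a$. It follows that, at $\epsilon = 0$,
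\begin{align*}
\partial_{\epsilon_1}\cdots\partial_{\epsilon_d}\Gamma(\mathbf{T}_\epsilon)_{i_0i_d}
= \partial_{\epsilon_1}\cdots\partial_{\epsilon_d}\,p_0(\mathbf{T}_\epsilon)_{i_0i_d}
= \psi[i_0,\dots,i_d].
\end{align*}
The last equality is checked on monomials. For $x^n$, both sides are the complete homogeneous symmetric polynomial of degree $n-d$ in the nodes.

The left side is $2^{(d-1)/2}$ times a coordinate of the tensor $\nabla^{d+1}f$ in the orthonormal system $\mathbf{E}_{ij}/\sqrt{2}$. Each coordinate arises from at most two tuples. Lemma \ref{lem-bessel} finishes the proof.
\end{proof}

Let $\cD$ be the family of dyadic intervals with length between $l^{-2/5}$ and $\delta$ that lie at distance at most $\delta$ from $J_0$. For $I \in \cD$, let $z_I$ be its center plus $i|I|$, and let $3I$ be the open concentric interval of length $3|I|$. Put
\begin{align}
\Lambda_I(\Y) = \sum_{j=1}^k |x_j - z_I|^{-2}.
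\end{align}
Where $\Lambda_I$ is large, $\psi_i$ is almost exactly a polynomial in $x_i$. No further information on the singular values is needed.

\begin{lem}
\label{lem-poly}
Fix $c > 0$. For all $I \in \cD$ with $\Lambda_I \ge cl/t^2$, there are polynomials $p_I$ and numbers $b_I$ such that $\sum_I b_I^2 \le 1$ and
\begin{align*}
|p_I| + |I|\,|p_I'| \le b_I/|I| \ \text{ on } 3I, \qquad |\psi_i - p_I(x_i)| \le l^{-10} \ \text{ whenever } x_i \in 3I.
\end{align*}
This holds for all large $l$, uniformly in $F$ and $\Y$.
\end{lem}
\begin{proof}
By continuity and compactness, we may assume that the $x_i$ are distinct. Take $d = 300000$, so that $t^d = l^{-30}$. Choose $j_1,\dots,j_d$ independently, giving the index $j$ probability $|x_j - z_I|^{-2}/\Lambda_I$. These probabilities are $O(l^{-1/5})$, so the indices are distinct with probability $1 - o(1)$. On that event define
\begin{align*}
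A_I = \sum_{a=1}^d \psi[j_1,\dots,j_a]^2\prod_{b<a}|x_{j_b} - z_I|^2, \qquad
B_I = \sum_{i \notin \{j_1,\dots,j_d\}} \psi[j_1,\dots,j_d,i]^2\prod_{b\le d}|x_{j_b} - z_I|^2.
\end{align*}
Set both to zero otherwise. The products cancel the corresponding sampling weights, so
\begin{align*}
\E A_I \le \sum_{a=1}^d\left(\frac{t^2}{cl}\right)^a\sum_{i_1,\dots,i_a\ \mathrm{distinct}}\frac{\psi[i_1,\dots,i_a]^2}{|x_{i_a} - z_I|^2},
\qquad \E B_I \le C\,\frac{l}{t}\,t^d.
\end{align*}
The second bound uses Lemma \ref{lem-divided}. For every real $x$ we have $\sum_{I \in \cD}|I|^2|x - z_I|^{-2} \le C\log l$, since each dyadic scale contributes a bounded amount. Lemma \ref{lem-divided} therefore gives
\begin{align*}
\sum_I |I|^2\,\E A_I \le Ct\log l = o(1).
\end{align*}

By Markov's inequality, there are distinct indices with $A_I \le 3\E A_I$ and $B_I \le 3\E B_I$. Let $p_I$ interpolate $\psi$ at these $d$ nodes. For $x \in 3I$, we have $|x - x_j| \le 3|x_j - z_I|$ and $|I| \le |x_j - z_I|$. Newton's form of $p_I$ then gives $|p_I| + |I||p_I'| \le CA_I^{1/2}$, and its remainder formula gives $|\psi_i - p_I(x_i)| \le CB_I^{1/2}$. Take $b_I = C|I|A_I^{1/2}$.
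\end{proof}

\subsection{Replacing the signal by a displacement}

\begin{prop}
\label{prop-replace}
There is an event for $(\N_0,\U)$, with probability tending to one, on which
\begin{align}
\big|f(\N_0 + \X) - f\big(\N_0 + h_1(\N_0)/k\big)\big| \le Ct
\end{align}
for all choices of $F$ simultaneously.
\end{prop}

The proof occupies the rest of this section. Let $\Q = \U^T\bR_{\N_0}\U$. We work on the event where:
\begin{itemize}
\item $\|\U\| \le 2$, and $J_0$ contains a fixed neighborhood of the singular values of every $\N_0 + \tau\X$;
\item the bound in (A4) holds for $\mathbf{E} = \bR_{\N_0}(z_I)$, for all $I \in \cD$;
\item $g_{\N_0} = g^\circ + O(\eta)$ and $\Q = \diag(g^\circ\I_r, \ug^\circ\I_r) + O(\eta)$ for $x \in J$ and $y \in \{\eta,\delta\}$.
\end{itemize}
The second condition involves $O(l^{2/5})$ points. The third follows from Lemma \ref{lem-variance} and (A4) on a net of $O(\eta^{-3})$ points. So the event has probability tending to one.

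Join the two matrices in the proposition by the path
\begin{align}
\Y_\tau = \N_0 + \tau\X + (h_1 - h_\tau)(\N_0)/k, \qquad 0 \le \tau \le 1.
\end{align}
Fix $\tau$, and let $x_i, \hat\bu_i, \hat\bv_i, \psi_i$ and $\Lambda_I$ refer to $\Y_\tau$. All $x_i$ lie in $J_0$. By \eqref{eq-gradient},
\begin{align}
\frac{d}{d\tau}f(\Y_\tau) = \sum_i\psi_iw_i, \qquad w_i = \hat\bu_i^T\big(\X - \dot h_\tau(\N_0)/k\big)\hat\bv_i.
\end{align}
Note that $\sum_i|w_i| \le C$. The displacement was chosen so that smooth functions do not see the weights $w_i$.

\begin{lem}
\label{lem-smooth}
Let $\Psi$ be supported where $\chi = 1$, with Lipschitz constant $O(\delta^{-2})$. Then $|\sum_i\Psi(x_i)w_i| \le Ct$.
\end{lem}
\begin{proof}
The contribution of $\X$ is $\tr[\Psi(\bH_{\Y_\tau})\bH_\X]$. At $z = x+i\eta$, the resolvents of $\Y_\tau$ and $\N_0 + \tau\X$ differ by $O(l^{-1}\eta^{-2})$. So \eqref{eq-woodbury} gives, where $\chi(x) = 1$,
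\begin{align*}
\im\tr\big(\bR_{\Y_\tau}(z)\bH_\X\big) = \im\partial_\tau\Phi_\tau(x,g^\circ(z)) + O(\eta) = 2\dot h_\tau(x)\im g^\circ(z) + O(\eta).
\end{align*}
By \eqref{eq-poisson}, this contribution is
\begin{align}
\label{eq-main}
\frac{2}{\pi}\int\Psi(x)\dot h_\tau(x)\im g^\circ(x+i\eta)\,dx + O(\delta^{-2}\eta^{1/3}).
\end{align}

From it we subtract $k^{-1}\tr[\Psi(\bH_{\Y_\tau})\bH_{\dot h_\tau(\N_0)}]$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm with the same constant, and $\|\Y_\tau - \N_0\|_F \le C$. So replacing $\Y_\tau$ by $\N_0$ costs $O(\delta^{-2}k^{-1/2})$. What remains is the average of $\Psi\dot h_\tau$ over the singular values of $\N_0$. By \eqref{eq-poisson}, this is again \eqref{eq-main}. Finally, $\delta^{-2}\eta^{1/3} = \delta^{1/3} \le t$.
\end{proof}

We next treat the regions with few singular values. The Frobenius norms of $\bR_{\Y_\tau}(z_I)$ and $\bR_{\N_0+\tau\X}(z_I)$ agree up to a factor $1+o(1)$. The latter resolvent differs from $\bR_{\N_0}(z_I)$ by a matrix of rank at most $2r$ and norm at most $2l^{2/5}$. Also, the nonpositive eigenvalues contribute $O(l)$ to each squared norm. Hence, up to constant factors,
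\begin{align}
\label{eq-compare}
l + \Lambda_I \asymp l + \|\bR_{\N_0}(z_I)\|_F^2 \asymp l + l\,\frac{\im g_{\N_0}(z_I)}{|I|}.
\end{align}

Call $I \in \cD$ \emph{crowded} if $\im g_{\N_0}(z_I) \ge t^{-2}|I|$. By \eqref{eq-compare}, Lemma \ref{lem-poly} applies to all crowded intervals. By Harnack's inequality, $\im g_{\N_0}(z_I)/|I|$ changes by at most an absolute factor $C_H$ when $I$ is replaced by its parent or by an adjacent interval of the same length. Call $I$ \emph{thin} if $\im g_{\N_0}(z_{I'}) \le C_Ht^{-2}|I'|$ for all $I' \in \cD$ containing $I$.

\begin{lem}
\label{lem-thin}
If $I$ is thin, then $\sum_{x_i \in I}|w_i| \le Ct^{-2}|I|^2$.
\end{lem}
\begin{proof}
By \eqref{eq-compare}, $I$ contains at most $Clt^{-2}|I|^2$ of the $x_i$. The displacement contributes $O(1/k)$ to each $w_i$, so it remains to bound the contribution of $\X$.

Join $z_I$ to the points $z_{I'}$ of its successive ancestors by segments. Along this path, $|g_{\N_0}'| \le \im g_{\N_0}/y \le Ct^{-2}$. The path has length $O(\delta)$ and ends at height $\delta$. Thus $g_{\N_0}(z_I) = g(\re z_I) + o(1)$, uniformly in $I$.

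The error in (A4) at $z_I$ is at most $Cl^{-9/20}/t \le |I|$. It follows that $\Q(z_I)$ is within $o(1)$ of $\diag(g\I_r,\ug\I_r)$ evaluated at $\re z_I$. Since $1 - \tau^2\theta_m^2g\ug$ is bounded away from zero on $J$, the matrix $(\I + \tau\Theta\Q(z_I))^{-1}$ is bounded. By \eqref{eq-woodbury},
\begin{align*}
\|\bR_{\Y_\tau}(z_I)\U\|_F^2 \le 2\|\bR_{\N_0+\tau\X}(z_I)\U\|_F^2 \le C\|\bR_{\N_0}(z_I)\U\|_F^2 = \frac{C\im\tr\Q(z_I)}{|I|} \le Ct^{-2}.
\end{align*}
Let $\mathbf{e}_i = (\hat\bu_i,\hat\bv_i)/\sqrt{2}$, which is an eigenvector of $\bH_{\Y_\tau}$ with eigenvalue $x_i$. Then
\begin{align*}
\sum_{x_i\in I}|\hat\bu_i^T\X\hat\bv_i| \le C\sum_{x_i \in I}|\U^T\mathbf{e}_i|^2 \le C|I|^2\|\bR_{\Y_\tau}(z_I)\U\|_F^2,
\end{align*}
which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-replace}]
For each dyadic interval $I$ of length $\delta$, let $\chi_I$ be the tent function that equals one at its center and vanishes at the neighboring centers. These functions sum to one. Define $\Psi = \sum\chi_Ip_I$, summing over the crowded $I \in \cD$ of length $\delta$. By Lemma \ref{lem-poly}, $\Psi$ satisfies the hypothesis of Lemma \ref{lem-smooth}. Moreover,
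\begin{align*}
\psi_i - \Psi(x_i) = \psi_i\sum_{|I| = \delta,\ I \text{ not crowded}}\chi_I(x_i) + O(l^{-10}).
\end{align*}
It therefore suffices to bound $\sum|\psi_iw_i|$ over the indices for which the last sum is nonzero.

Assign such an index to the largest crowded interval containing $x_i$. If there is none, assign it to the smallest interval of $\cD$ containing $x_i$. The intervals obtained are pairwise disjoint. They are also thin. Indeed, one of length $\delta$ is adjacent to an interval that is not crowded, and a shorter one has no crowded ancestor.

By Lemmas \ref{lem-poly} and \ref{lem-thin}, the crowded intervals contribute at most
\begin{align*}
C\sum_I\left(\frac{b_I}{|I|} + l^{-10}\right)t^{-2}|I|^2 \le Ct^{-2}\Big(\sum_I|I|^2\Big)^{1/2} \le Ct^{-2}\delta^{1/2} \le Ct.
\end{align*}
There are $O(l^{2/5})$ other intervals, each of length $O(l^{-2/5})$. Over these, Lemma \ref{lem-thin} gives $\sum w_i^2 \le Ct^{-4}l^{-6/5}$. Since $\sum\psi_i^2 \le l/t$, they contribute at most $Ct^{-5/2}l^{-1/10} \le Ct$. Thus $|df(\Y_\tau)/d\tau| \le Ct$ for every $\tau$, and the proposition follows by integration.
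\end{proof}

\section{Solution of the two problems}
\label{sec-proofs}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem \ref{thm-shift}]
The claims about $h$ are in Lemma \ref{lem-energy}. Replacing $\varphi$ by $\chi\varphi$ leaves $\|h - \varphi\|_\rho$ unchanged, and changes $P_\varphi$ by $o(1)$ in total variation. So we may assume that $\varphi$ is supported in the support of $\chi$. Given $\W$, define
\begin{align*}
T_1(\Y) = \Y + h_1(\Y)/k, \qquad T_2(\Y) = \Y + \varphi(\Y + \sqrt{t}\,\W)/k.
\end{align*}
By \eqref{eq-dk}, both are diffeomorphisms. By Lemma \ref{lem-reverse} and Proposition \ref{prop-replace}, $P_1$ is within $o(1)$ of the law of the singular values of $T_1(\N_0) + \sqrt{t}\,\W$. By Lemma \ref{lem-reverse}, $P_\varphi$ is within $o(1)$ of the corresponding law for $T_2(\N_0) + \sqrt{t}\,\W$.

Condition on $\W$ and $\Z$, and write $T_2^{-1}T_1(\Y) = \Y + \V(\Y)$. The total variation distance between $T_1(\N_0)$ and $T_2(\N_0)$ equals that between $\N_0 + \V(\N_0)$ and $\N_0$. With $\Y' = \Y + \V(\Y) + \sqrt{t}\,\W$,
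\begin{align*}
\V(\Y) = \frac{h_1(\Y) - \varphi(\Y')}{k}, \qquad
\nabla\V(\Y) = \left(\I + \frac{\nabla\varphi(\Y')}{k}\right)^{-1}\frac{\nabla h_1(\Y) - \nabla\varphi(\Y')}{k}.
\end{align*}
In particular, $\|\V\| \le C_\varphi/k$ and $\|\nabla\V\| = o(1)$. By \eqref{eq-lipschitz},
\begin{align*}
l\|\V(\Y)\|_F^2 + \|\nabla\V(\Y)\|_F^2 \le C\,\cE_{h_1-\varphi}(\Y) + C_\varphi\big(k^{-2} + t\|\W\|^2\big).
\end{align*}
Apply Lemma \ref{lem-kl} and Pinsker's inequality, and average over $\W$ and $\Z$. Lemma \ref{lem-energy} then gives the stated bound. The sequence $\varphi_l$ is obtained by a diagonal argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-threshold}(a)]
Let $\varphi$ be as above, and let $T(\Y) = \Y + \varphi(\Y)/k$. Its inverse is $\Y + \tilde\varphi_l(\Y)/k$, where $\tilde\varphi_l \to -\varphi$ in $C^1$. Also, $\KL(\N\|T(\N)) = \KL(T^{-1}(\N)\|\N)$. Passing to singular values does not increase relative entropy, so Lemmas \ref{lem-kl} and \ref{lem-energy} give
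\begin{align}
\limsup\big[\KL(P_\varphi\|P_0) + \KL(P_0\|P_\varphi)\big] \le C\|\varphi\|_\rho^2.
\end{align}
We use the inequality $P(A)\log(1/P'(A)) \le \KL(P\|P') + \log 2$. Put $\epsilon = C\|h - \varphi\|_\rho$, with the constant from Theorem \ref{thm-shift}, and choose $\varphi$ so that $\epsilon < 1$.

If $P_0(A_l) \to 0$, then $P_\varphi(A_l) \to 0$, and so $\limsup P_1(A_l) \le \epsilon$. If $P_1(A_l) \to 0$, then $\limsup P_\varphi(A_l) \le \epsilon$, and so
\begin{align*}
\limsup P_0(A_l) \le \frac{C\|\varphi\|_\rho^2 + \log 2}{\log(1/\epsilon)}.
\end{align*}
Letting $\varphi \to h$ proves both contiguity relations.
\end{proof}

\subsection{At and above the threshold}

The test is built from the linear spectral statistics $\im\ell_\Y(z)$, where $\ell_\Y(z) = \tr\log(\bH_\Y - z)$. Integrating \eqref{eq-woodbury} in $\tau$ and using (A4) gives, for fixed $z$,
\begin{align}
\label{eq-meanshift}
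\im\ell_{\X+\N}(z) - \im\ell_\N(z) \longrightarrow \sum_{m=1}^r\arg\big(1 - \theta_m^2g(z)\ug(z)\big)
\end{align}
in probability. We will average this shift over many scales near a zero of $\rho$. That requires a sharp variance bound.

For $\beta \ge 0$, define
\begin{align}
\omega_\beta(z) = \big(z + \beta\ug(z)\big)\big(z + \beta\gamma g(z)\big).
\end{align}

\begin{lem}
\label{lem-green}
For every sufficiently small $\sigma > 0$, there is a constant $C_\sigma$ with the following property. For any fixed points $z_1,\dots,z_n$ in the open first quadrant, $L = \sum_j\im\ell(z_j)$ satisfies
\begin{align*}
\limsup\Var L(\N) \le C_\sigma\sum_{i,j}\mathcal{C}(z_i,z_j), \qquad
\mathcal{C}(z,z') = \log\left|\frac{\omega(z) - \overline{\omega(z')}}{\omega(z) - \omega(z')}\right| - \log\left|\frac{z^2 - \overline{z'}^{\,2}}{z^2 - z'^2}\right|.
\end{align*}
Here $\omega = \omega_{\sigma^2}$, and $\mathcal{C}$ is defined on the diagonal by continuity.
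\end{lem}
\begin{proof}
We first replace $\N$ by a matrix with a Gaussian component of constant size. Let $m_3$ and $m_4$ be the third and fourth moments of $\xi_e$. Since $p_e$ is bounded, $m_4 - m_3^2 - 1 = \E(\xi_e^2 - m_3\xi_e - 1)^2 \ge c$. Any standardized moments with $m_4 - m_3^2 \ge 1$ are attained by a variable supported on $0$ and the two roots of $x^2 - m_3x - (m_4 - m_3^2)$. By continuity, there is therefore a variable $\xi_e'$ with the same first four moments as $\xi_e$ that is the sum of a bounded variable and an independent Gaussian of small fixed variance.

For all small $\sigma$, we can then write
\begin{align*}
\N' = \M + l^{-1/2}\cL(\xi') = \M' + \sigma\W
\end{align*}
in law, with $\M'$ a linear model. By Lemma \ref{lem-variance}, $g_{\N'} \to g$ in probability.

To compare variances, interpolate by using $\xi_e'$ in place of $\xi_e$ with probability $u$, independently for each $e$. By \eqref{eq-derivs} and \eqref{eq-es}, $\Var_uL \le C_L$. To differentiate the variance in $u$, expand $(L - \E_uL)^2$ to fifth order in each coordinate. The terms through order four cancel, and \eqref{eq-derivs} gives
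\begin{align*}
\left|\frac{d}{du}\Var_uL\right| \le C_L\sum_e\E_u\Big[l^{-5/2}\big(1 + |L - \E_uL|\big) + l^{-2}|\partial_eL|\Big] \le C_Ll^{-1/2}.
\end{align*}
So $\Var L(\N) = \Var L(\N') + o(1)$.

Next apply \eqref{eq-es} to $\E[L(\N') \mid \M']$. By Lemma \ref{lem-bessel}, the squared norms of its first two derivatives are at most $C_\sigma\Var(L \mid \M')$. The third derivatives contribute $O(C_L/l)$. Therefore
\begin{align*}
\Var L(\N') \le C_\sigma\,\E\Var(L \mid \M') + o(1).
\end{align*}

It remains to compute this conditional variance. Add the Gaussian component by a Brownian motion, and let $\Y_\beta$ be the matrix when time $\beta$ remains. Then $\N' = \Y_\beta + \sqrt{\beta}\,\W$, and It\^o's formula gives
\begin{align}
\label{eq-ito}
\E\Var(L \mid \M') = \frac{1}{l}\int_0^{\sigma^2}\E\big\|\E[\nabla L(\N') \mid \Y_\beta]\big\|_F^2\,d\beta.
\end{align}
The gradient of $\ell(z)$ is twice the upper right block of the resolvent. By Lemma \ref{lem-subord} with $a = g(z)$, we may replace its conditional mean by $2\bS_{12}(z)$.

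Let $x_i$ be the singular values of $\Y_\beta$. In its singular bases, $\bS_{12}$ and $\bS_{11}$ are diagonal. Up to $o(1)$, their entries are
\begin{align*}
\frac{x_i}{x_i^2 - \omega_\beta} \qquad\text{and}\qquad \frac{z + \beta\gamma g}{x_i^2 - \omega_\beta}.
\end{align*}
Since $k^{-1}\E\tr\bS_{11} \to g$, we obtain
\begin{align*}
\frac{1}{l}\,\E\sum_i\frac{x_i^2}{x_i^2 - \omega_\beta} \longrightarrow \gamma + \gamma g\,(z + \beta\ug) = \frac{1 + \gamma + \partial_\beta\omega_\beta}{2}.
\end{align*}

Put $\kappa_\beta = 4l^{-1}\E\tr[\bS_{12}(z)\bS_{12}(z')^T]$ and $\Delta_\beta = \omega_\beta(z) - \omega_\beta(z')$. We allow $z'$ in the lower half-plane, extending all functions by conjugation. Subtracting the last display at $z$ and at $z'$ gives $\Delta_\beta\kappa_\beta \to 2\partial_\beta\Delta_\beta$. Since $\kappa_\beta$ is bounded, $\Delta_\beta$ never vanishes if $z^2 \ne z'^2$. Thus
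\begin{align*}
\int_0^{\sigma^2}\re\kappa_\beta\,d\beta \longrightarrow 2\log\left|\frac{\omega(z) - \omega(z')}{z^2 - z'^2}\right|.
\end{align*}
This extends to $z' = z$ by equicontinuity. Substituting it into \eqref{eq-ito}, and using $\im a\im b = \re(a\bar b - ab)/2$, gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-threshold}(b)]
Choose $x_0$ with $\rho(x_0) = 0$ and $g(x_0)\ug(x_0) = D_* > 0$. Consider $z = x_0 + iy$ for small $y$. We have
\begin{align*}
cy \le \im g(z) \le Cy^{1/3}, \qquad \im\ug(z) \asymp \im g(z).
\end{align*}
Fix $\sigma$ so small that both factors of $\omega(z)$ have real part at least $x_0/2$. Then $\im\omega(z) \asymp \im g(z)$.

The function $y^{-1/4}\im\omega(x_0+iy)$ is positive and tends to zero with $y$. For large $j$, let $y_j$ maximize it on $(0,1/j]$, and put $z_j = x_0 + iy_j$. Its derivative at $y_j$ is nonnegative, so $|\omega'(z_j)| \ge \im\omega(z_j)/(4y_j)$. Consequently,
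\begin{align*}
\mathcal{C}(z_j,z_j) = \log\frac{|z_j|\im\omega(z_j)}{x_0y_j|\omega'(z_j)|} \le \log 8.
\end{align*}
For fixed $i$, we have $\mathcal{C}(z_i,z_j) \to 0$ as $j \to \infty$, because $z_j$ and $\omega(z_j)$ have real limits. Pass to a subsequence with $|\mathcal{C}(z_i,z_j)| \le 2^{-j}$ for all $i < j$. By Lemma \ref{lem-green}, the statistic $L_n = n^{-1}\sum_{j\le n}\im\ell(z_j)$ satisfies
\begin{align}
\label{eq-smallvar}
\limsup_{l\to\infty}\Var L_n(\N) \le C/n.
\end{align}

We now bound the shift \eqref{eq-meanshift} from below. The real numbers $g(x_0)$ and $\ug(x_0)$ are nonzero and have the same sign. So for small $y$, $\im(g\ug)$ has a fixed sign and has modulus at least $c\im g$. All the arguments in \eqref{eq-meanshift} therefore have the same sign. If $\theta_1^2D_* > 1$, the first of them tends to $\pm\pi$ along the sequence $z_j$.

If $\theta_1^2D_* = 1$, we use the choice of $y_j$ again. It gives $\im g(x_0+iy) \le C(y/y_j)^{1/4}\im g(z_j)$ for $y \le y_j$, and so
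\begin{align*}
|g(z_j) - g(x_0)| \le \int_0^{y_j}\frac{\im g(x_0+iy)}{y}\,dy \le C\im g(z_j).
\end{align*}
Hence $|1 - \theta_1^2g\ug| \le C\im g \le C|\im(g\ug)|$ at $z_j$. The first argument is again bounded away from zero.

After discarding finitely many points, $L_n(\X+\N) - L_n(\N)$ thus converges in probability to a number of modulus at least $c_1 > 0$, where $c_1$ does not depend on $n$. Declare a signal when $|L_n(\Y) - \E L_n(\N)| > c_1/2$. By \eqref{eq-smallvar} and Chebyshev's inequality, both error probabilities have upper limit at most $C/n$. Letting $n$ grow sufficiently slowly with $l$ completes the proof.
\end{proof}

\section{Examples}
\label{sec-examples}

\subsection{White noise}

Let $\N = l^{-1/2}\xi$, with iid entries satisfying (A2), and let $r = 1$. Parametrize the support by $x^2 = 1 + \gamma + 2\sqrt{\gamma}\cos\alpha$, with $0 \le \alpha \le \pi$. Then $D(x^2) = e^{-i\alpha}/\sqrt{\gamma}$, $D_* = 1/\sqrt{\gamma}$, and
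\begin{align*}
h(x) = \frac{x\sqrt{\gamma}}{2}\sum_{n\ge1}\frac{1}{n}\left(\frac{\theta^2}{\sqrt{\gamma}}\right)^n\frac{\sin n\alpha}{\sin\alpha}, \qquad \theta^2 < \sqrt{\gamma}.
\end{align*}
This function is analytic on the closed support, so a single $\varphi$ suffices in Theorem \ref{thm-shift}. The first term is $\theta^2x/2$. To first order, a weak signal therefore acts as a rescaling of the noise.

\subsection{Separable noise}

Let $\N = l^{-1/2}\A^{1/2}\xi\B^{1/2}$, as in \cite{leeb}, with iid entries satisfying (A2). Suppose that the eigenvalues of $\A$ and $\B$ lie in a fixed compact subset of $(0,\infty)$, and that their spectral distributions converge to $\nu$ and $\underline{\nu}$. Then (A1) and (A3) hold \cite{ps}, \cite{bs}.

\begin{cor}
In this model, let $0 < \gamma < 1$, and suppose that the limiting density is positive between the endpoints $\lambda_-$ and $\lambda^*$ of its support. An isotropic signal can be detected consistently from the singular values if and only if $\theta_1^2D(\lambda^*) \ge 1$.
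\end{cor}
\begin{proof}
Let $e(\lambda)$ be the limit of $k^{-1}\tr\A(\N\N^T - \lambda)^{-1}$. The master equations \cite{ps}, \cite{leeb} give
\begin{align*}
\lambda\us(\lambda) = -\int\frac{d\underline{\nu}(b)}{1 + \gamma be(\lambda)}.
\end{align*}
Both $e$ and $s$ are positive on $(0,\lambda_-)$, so $D \le 0$ on $(0,\lambda_-]$. Beyond $\lambda^*$, the function $D$ is decreasing \cite[Proposition 1]{leeb}. Hence $D_* = D(\lambda^*)$, and Theorem \ref{thm-threshold} applies.
\end{proof}

\begin{rmk}
When the spectrum has gaps, $D_*$ can be much larger than $D(\lambda^*)$. Take $\B = \I$ and put $b = -1/\us(\lambda)$. Then $D = \int(b-a)^{-1}d\nu(a)$, and the complement of the support corresponds to $\gamma\int a^2(b-a)^{-2}d\nu(a) < 1$ \cite{sc}. Let $\gamma = 1/2$, and let $\nu$ have equal masses at $1$ and $100$. The value $b = 2$ lies in a gap and gives $D > 0.49$. At $\lambda^*$ we have $b \ge 150$, so $D(\lambda^*) < 0.0134$. The critical value of $\theta^2$ is thus more than $36$ times smaller than the value needed to exceed the SSDT.
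\end{rmk}

\section{Conclusion}

For the smooth correlated noise models of Section \ref{sec-setting}, a single number $D_*$ decides whether an isotropic signal can be detected from the singular values. It depends only on the limiting spectrum of the noise. Below the threshold, the signal is asymptotically equivalent to a deterministic displacement with limit \eqref{eq-h}. At and above it, an average of logarithmic statistics detects the signal.

We have not computed the optimal error probabilities below the threshold. The case $\gamma = 1$, discrete entry distributions, and signals aligned with the noise covariance are also not covered.

\end{document}
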